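# Worst-Case Non-Acceleration of Distributed Swarm Learning with Constant or Linearly Decreasing Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication-efficient and Byzantine-robust distributed swarm learning (CB-DSL) adds inertia and random pulls toward the best models found so far to a gradient step. It was proposed as a faster alternative to federated averaging (FedAvg). We bound its worst-case gain when all workers share one smooth, strongly convex loss with large condition number $\kappa$, use exact gradients and scores, and start together at rest. For every swarm size, all pull strengths, every constant learning rate and every constant inertia in $[0,1]$, CB-DSL needs $\Omega(\kappa)$ rounds to reduce the optimality gap by a universal factor, provided the dimension exceeds the number of rounds. FedAvg needs $O(\kappa)$ rounds, and Nesterov's method needs $O(\sqrt\kappa)$. Linearly decreasing inertia needs $\Omega(\kappa/\log\kappa)$ rounds. The main construction is a loss of universally bounded condition number on which the heavy-ball method, started at rest with inertia near one, improves strictly in every round of a prescribed horizon and yet retains a constant fraction of its gap. This extends the non-acceleration theorem of Goujaud, Taylor and Dieuleveut to methods that react when the loss fails to decrease. After rescaling the instance, the bounds tolerate bounded heterogeneity, noise and initial spread. We also show that an ideal swarm, which finds the best combination of its last $k$ steps and gradients, needs $\Theta((\kappa/k)\log(1/\epsilon))$ rounds for relative accuracy $\epsilon$ when $k\le\sqrt\kappa$.

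**Index Terms.** Distributed swarm learning, federated learning, heavy-ball method, adaptive restart, lower bounds.

## I. Introduction

Edge learning systems pay for every communication round. Fan, Wang, Huo and Tian [1] proposed CB-DSL, which combines gradient steps with particle swarm optimization (PSO) [2]. Each worker keeps a velocity and is pulled toward its own best model and the best model of the swarm. Under assumptions on angles and norm ratios along the run, they derive an $O(1/T)$ stationarity bound and conclude that CB-DSL is faster than FedAvg [3]. Their experiments use inertia $c_0=1$.

How much faster can it be? Smooth, strongly convex losses are a natural test, because they leave room for a large gain. Gradient descent needs order $\kappa$ rounds to reduce the gap by a constant factor, while Nesterov's method [4] needs order $\sqrt\kappa$.

Without its pulls, CB-DSL is Polyak's heavy-ball method [5], which does not accelerate on this class [6]. That result does not settle the question. Its hard trajectories are cycles entered with a prescribed nonzero velocity, and the loss cannot keep decreasing along a cycle. Once the loss rises, the pulls switch on and change the trajectory. Memory of the best model might therefore be the safeguard that heavy ball lacks.

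We show that it is not, by constructing slow runs that start at rest and set a new record in every round. Unless stated otherwise, our results concern a common loss, exact information, a common start at rest, a constant learning rate $\alpha$, and $\kappa$ above a universal constant. The contributions are the following.

- **Strict improvement without convergence.** Let $L$ be the smoothness constant. If $\alpha L\le4$ and the inertia is within a small multiple of $\alpha L$ of one, then for every $T$ there is a loss in dimension $T+1$ on which heavy ball improves strictly for $T$ rounds and keeps a constant fraction of its gap. Its condition number is universally bounded.
- **Round lower bounds.** In dimension larger than the horizon, CB-DSL needs $\Omega(\kappa)$ rounds with constant inertia in $[0,1]$, which is tight. It needs $\Omega(\kappa/\log\kappa)$ rounds with linearly decreasing inertia. Both bounds hold for every swarm size and every realization of the random coefficients.
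- **Non-i.i.d. data and dispersed swarms.** The bounds persist under bounded errors in gradients, scores and initialization, once the minimizer is placed far enough away.
- **Ideal selection.** A swarm that finds the exact best combination of its last $k\le\sqrt\kappa$ steps and gradients gains a worst-case factor of order exactly $k$ over the $\kappa\log(1/\epsilon)$ rounds of FedAvg.

Section II discusses earlier work, and Section III defines the methods. Section IV states the lower bounds. Sections V and VI treat imperfect information and ideal selection, and Section VII concludes. The theorems are proved in the appendices.

*Notations:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of a real Hilbert space. The class $\mathcal F_{\mu,L}(\mathbb R^d)$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu$. The gap of a model is $\Delta(w)=F(w)-\min F$.

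## II. Related Work

Distributed swarm learning has been extended to multi-worker selection [7] and to decentralized networks [8]. The convergence bound in [7], like that in [1], contains constants that describe the trajectory. We ask what can be guaranteed from the loss class alone.

Lessard, Recht and Packard [9] found a strongly convex loss on which heavy ball with Polyak's tuning cycles. Goujaud, Taylor and Dieuleveut [6] proved that every constant tuning is either slow on a quadratic or cycles on some loss. Theirs is the closest earlier work, and we borrow its strategy of prescribing a trajectory, reading off the gradients, and applying the interpolation theorem of [10]. Liu et al. [11] also obtain the optimal factor $1-\Theta(1/\kappa)$ from attracting cycles, taking the worst case over initial states. These cycle arguments concern the unmodified recursion. Our trajectories never return and have strictly decreasing loss, so they also apply to swarm pulls and to the function-value restart test of O'Donoghue and Candès [12].

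Exact search over recent directions goes back to the memory and supermemory gradient methods [13], [14]. The optimal rate is attained with unlimited memory [15], or with Nemirovski's two aggregates of the whole history [16], [17]. Particular nonlinear conjugate gradient rules are known to be suboptimal [16], [18]. We are not aware of an earlier lower bound giving the sharp dependence on the window length.

## III. Learning Methods

Consider $U$ workers that minimize a loss $F$ on $\mathbb R^d$.

### A. FedAvg and Heavy Ball

With identical local losses and exact gradients, FedAvg as formulated in [1] is gradient descent. For $\alpha=1/L$ it satisfies
$$\Delta(w_T)\le(1-1/\kappa)^T\Delta(w_0).\tag{1}$$
Heavy ball with inertia weights $\beta_t$, started at rest, is
$$x_{t+1}=x_t+\beta_t(x_t-x_{t-1})-\alpha\nabla F(x_t),\qquad x_{-1}=x_0=0.\tag{2}$$

### B. CB-DSL

Worker $i$ performs the update
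$$
\begin{aligned}
v_{i,t+1}&=\beta_t v_{i,t}+c_1(w^p_{i,t}-w_{i,t})+c_2(w^g_t-w_{i,t})-\alpha\nabla F_i(w_{i,t}),\\
w_{i,t+1}&=w_{i,t}+v_{i,t+1}.
\end{aligned}\tag{3}
$$
The inertia $\beta_t$ is called $c_0$ in [1]. The personal best $w^p_{i,t}$ has the lowest score among $w_{i,0},\dots,w_{i,t}$. The global best $w^g_t$ has the lowest score among the personal bests, and it is the output. Ties are broken arbitrarily.

In [1], the coefficients $c_1\in[0,\delta_{c_1}]$ and $c_2\in[0,\delta_{c_2}]$ are drawn uniformly. We allow any values in these intervals, chosen separately for each worker and round.

## IV. Convergence Analysis

### A. Assumptions and an Interpolation Lemma

**Assumption 1** (common loss). Every local loss and the score equal the same $F\in\mathcal F_{\mu,L}(\mathbb R^d)$. Gradients are exact and all workers are honest.

**Assumption 2** (common start). For all $i$, $w_{i,0}=0$ and $v_{i,0}=0$.

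Section V relaxes both assumptions. For a family of triples $(x_t,g_t,f_t)$, define
$$D_{st}=f_s-f_t-\langle g_t,x_s-x_t\rangle .$$

**Lemma 1.** *Let $\kappa\ge2$. Suppose finitely many triples in $\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy*
$$D_{st}\ge\frac{\|g_s-g_t\|^2}{2L}+\mu\|x_s-x_t\|^2\quad\text{for all }s,t.\tag{4}$$
*Then some $F\in\mathcal F_{\mu,L}(\mathbb R^d)$ has $F(x_t)=f_t$ and $\nabla F(x_t)=g_t$ for all $t$.*

*Proof.* Write $x=x_s-x_t$ and $g=g_s-g_t$. By [10, Theorem 4], such an $F$ exists if and only if every pair satisfies
$$D_{st}\ge\frac{\|g\|^2}{2L}+\frac{\mu}{2(1-\mu/L)}\|x-g/L\|^2 .$$
Adding (4) for $(s,t)$ and $(t,s)$ gives $\langle g,x\rangle\ge\|g\|^2/L$, so $\|x-g/L\|\le\|x\|$. Since $2(1-\mu/L)\ge1$, the condition follows from (4). ∎

### B. Convergence Lower Bounds

**Theorem 1.** *There are universal constants $\kappa_0\ge4$, $\theta\in(0,1)$ and $\sigma\in(0,1/4]$ with the following property. Let $0<\alpha L\le4$, $T\ge1$ and $d\ge T+1$, and suppose*
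$$|1-\beta_t|\le\theta\alpha L\quad\text{for }0\le t\le T.$$
*Then there is $F\in\mathcal F_{L/\kappa_0,L}(\mathbb R^d)$ on which the iterates (2) satisfy*
$$F(x_0)>F(x_1)>\dots>F(x_T)\tag{5}$$
*and, for all $t\le T$,*
$$\Delta(x_t)\ge\sigma\Delta(0),\qquad\|\nabla F(x_t)\|^2\ge\sigma\|\nabla F(0)\|^2.\tag{6}$$
*Under Assumptions 1 and 2, every run of CB-DSL on this loss has $w_{i,t}=w^g_t=x_t$ for $t\le T$.*

*Proof.* See Appendix A. ∎

The construction has three parts.

1. Frictionless oscillators of many frequencies are released from rest. As their phases spread, their total potential falls to about half its initial value, with a slight undershoot.
2. A small planar rotor speeds up forever. The potential it consumes hides the recovery from the undershoot.
3. The combined path never comes back close to itself. This leaves enough slack in (4) to adjust each gradient so that it cancels the friction $1-\beta_t$.

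*Remark 1.* The choice $c_0=1$ of [1] satisfies the hypothesis however small $\alpha$ is. By (6) and strong convexity, the average squared gradient is at least $2\sigma(L/\kappa_0)\Delta(0)$. Hence no bound $\Delta(0)/(T\Phi)$ can hold with $\Phi>0$ depending only on $L$ and the algorithm's parameters. At this inertia, the trajectory-dependent conditions of [1, Theorem 1] cannot be replaced by smoothness and strong convexity.

*Remark 2.* The admissible friction is optimal up to the constant $\theta$. For constant $\beta\in[0,1)$, smoothness shows that $F(x_t)+\frac{\beta}{2\alpha}\|x_t-x_{t-1}\|^2$ drops in each round by at least
$$\Big(\frac{1-\beta}{\alpha}-\frac L2\Big)\|x_{t+1}-x_t\|^2 .$$
If $1-\beta>\alpha L/2$, the squared gradients therefore sum to at most a fixed multiple of $\Delta(0)$, and (6) fails for large $T$. This is the convergence region of [19].

**Theorem 2.** *Let $\kappa\ge\kappa_0$, $\alpha>0$, $T\ge1$, $d\ge T+1$ and $\beta_0,\dots,\beta_T\in[0,1]$. In each case below there is $F\in\mathcal F_{\mu,L}(\mathbb R^d)$ with $\Delta(0)>0$ for which the stated bound holds under Assumptions 1 and 2. The same $F$ works for all $U$, all $\delta_{c_1},\delta_{c_2}$ and all realizations of the coefficients.*

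*(a) If the inertia is constant and $T\le\theta\kappa/2$, then $\Delta(w^g_T)\ge\sigma\Delta(0)$.*

*(b) If $t\mapsto\beta_t$ is nonincreasing and convex, for example linearly decreasing, and $T(1+\ln T)\le\theta\kappa/2$, then $\Delta(w^g_T)\ge\sigma\Delta(0)$.*

*(c) If the inertia is constant and $\alpha L\ge4/(\theta^2\kappa)$, then, with no restriction on $T$,*
$$\Delta(w^g_T)\ge\sigma\,e^{-8T/(\theta\kappa)}\Delta(0).$$

*Proof.* See Appendix B. ∎

*Remark 3.* FedAvg is a special case of CB-DSL. By (1) and part (a), the best constant tuning needs $\Theta(\kappa)$ rounds to bring the relative gap below $\sigma$. The worst-case advantage over FedAvg is thus at most a constant factor. Part (c) also recovers the factor $\log(1/\epsilon)$ for small $\epsilon$. For the very small learning rates excluded from (c), we prove only $\Omega(\kappa)$.

*Remark 4.* When $\alpha L\le4$, every instance used for Theorem 2 satisfies (5). The bounds then apply to any method that follows (2) until the loss first fails to decrease. Examples are function-value restart and rejection of non-improving steps. Gradient-based tests and sufficient-decrease tests are not covered.

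## V. The Case of Non-i.i.d. Data and Dispersed Swarms

Call a run of (3) *$B$-perturbed* for $F$ if

- $\|w_{i,0}\|\le B$ and $\|v_{i,0}\|\le B$ for every worker;
- every gradient used is within $B$ of $\nabla F$ at the same point;
- every score used is within $B$ of $F$ at the same point.

The errors are otherwise arbitrary. They may come from heterogeneous data, mini-batches or a finite scoring set.

**Theorem 3.** *Fix an instance $F$ constructed for Theorem 1 or 2, together with its parameters and horizon. Fix also $B$, $\delta_{c_1}$ and $\delta_{c_2}$. The loss $F_R(w)=R^2F(w/R)$ belongs to the same class as $F$. For all sufficiently large $R$, the corresponding lower bound on $\Delta(w^g_T)/\Delta(0)$ holds for $F_R$, with $\sigma/2$ in place of $\sigma$, for every $U$ and every $B$-perturbed run.*

*Proof.* See Appendix C. ∎

*Remark 5.* The required $R$ may be exponential in $T$. Theorem 3 therefore does not cover a swarm whose spread is comparable to its distance from the minimizer.

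Such swarms can be handled if strong convexity is weakened. Fix any initial positions and velocities, and let $d\ge T+1+2U$. Place the instance on a $(T+1)$-dimensional subspace orthogonal to all of them, and extend it constantly along the complement. With exact gradients and scores, the projected swarm satisfies Assumptions 1 and 2, so the bounds hold without rescaling. The loss is convex and $L$-smooth. It satisfies $\|\nabla F\|^2\ge2\mu\Delta$, so FedAvg still achieves (1).

## VI. The Case of Ideal Selection

The instances above that satisfy (5) give the swarm nothing to correct. We now consider the opposite situation, in which selection is perfectly effective. *Ideal selection with memory $k$* sets $w_{-1}=w_0$ and
$$
\begin{aligned}
w_{t+1}&=\arg\min\{F(w):w\in w_t+\mathcal S_t\},\\
\mathcal S_t&=\operatorname{span}\{\nabla F(w_s),\ w_s-w_{s-1}:\ \max(0,t-k+1)\le s\le t\}.
\end{aligned}\tag{7}
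$$
For $k=1$, this describes an unlimited swarm that starts each round from the global best, tries every inertia and learning rate, and uploads the winner. It is a separate idealization and does not contain (3).

**Theorem 4.** *Let $1\le k\le\sqrt\kappa$ and $\kappa\ge16(k+2)$.*

*(a) For every $T$ there are $F\in\mathcal F_{\mu,L}(\mathbb R^{k+2})$ and a non-optimal $w_0$ such that*
$$\Delta(w_t)=\Big(1-\frac{8(k+2)}{\kappa}\Big)^{2t}\Delta(w_0)\quad\text{for }t\le T.$$

*(b) For every $F\in\mathcal F_{\mu,L}(\mathbb R^d)$ and every $t$,*
$$\Delta(w_{t+k})\le\Big(1-\frac{k^2}{16\kappa}\Big)\Delta(w_t).$$

*Hence the worst-case number of rounds needed to reach a relative gap $\epsilon\le1/2$ is $\Theta((\kappa/k)\log(1/\epsilon))$.*

*Proof.* See Appendix D. ∎

*Remark 6.* Choosing the best-scoring inertia and learning rate in every round gives no acceleration, already in dimension three. A sliding window reaches the accelerated rate only when its length is of order $\sqrt\kappa$.

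## VII. Conclusion

On smooth, strongly convex losses in high dimension, and from a common start at rest, constant-parameter CB-DSL with inertia in $[0,1]$ improves on the worst-case round count of FedAvg by at most a constant factor. Linearly decreasing inertia gains at most a logarithmic factor. The reason is that heavy ball can fail to converge while improving in every round, so its best-model memory is never used.

These are worst-case statements with unoptimized constants. They do not affect the saving in uploads per round achieved by CB-DSL. General schedules remain open, as do widely dispersed swarms on strongly convex losses in high dimension.

## Appendix A: Proof of Theorem 1

We first work with learning rate $h^2$, where $0<h\le1$. Two parameters $\eta\in(0,1]$ and $\nu\in(0,1/2]$ are fixed in Step 3. The symbols $\zeta_1,\zeta_2,\zeta_3$ and $K$ denote positive absolute constants, independent of $h,\eta,\nu$ and $T$. The value of $K$ may change between occurrences.

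For integers $s,t\ge0$, put
$$a=\frac{(s+t+1)h}{2},\qquad b=\frac{|s-t|h}{2},\qquad\varrho_{st}=\min\{1,a\}\min\{1,b\}.$$

**Step 1: the oscillators.** Let $G(u)=e^{-u^2/2}$, and define a measure on $\mathbb R$ by
$$M(d\omega)=\frac{G(\omega)-G(\omega/\nu)}{\sqrt{2\pi}\,\omega^2}\,d\omega .$$
Its density is nonnegative and bounded, and all its moments are finite. Since $G(\omega/\nu)\le G(2\omega)$, the density on $[1,2]$ is at least a positive absolute constant.

Let $\lambda(\omega)=(2-2\cos\omega h)/h^2$. Then $0\le\lambda\le\omega^2$, and $\lambda\ge1/2$ on $[1,2]$. With $\tau_t=(t+\frac12)h$, define in $L^2(M)$
$$y_t(\omega)=\cos(\omega\tau_t),\qquad p_t=\lambda y_t,\qquad V_t=\tfrac12\langle y_t,p_t\rangle .$$
These satisfy $y_{-1}=y_0$ and $y_{t+1}-2y_t+y_{t-1}=-h^2p_t$. Pointwise,
$$|y_s-y_t|=2|\sin\omega a\,\sin\omega b|\le2(1+\omega^2)\varrho_{st}.$$
Thus, for a constant $K_\nu$ depending only on $\nu$,
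$$\|y_s-y_t\|,\ \|p_s-p_t\|\le K_\nu\varrho_{st},\qquad\|p_t\|\le K_\nu.\tag{8}$$

For any $r>0$, the set of $\omega\in[1,2]$ with $|\sin\omega r|<\min\{1,r\}/10$ has length less than $1/3$. If $r\le1$ it is empty, because $\sin x\ge0.45x$ on $[0,2]$. If $r>1$, its length is at most $(r/\pi+1)\cdot2\arcsin(0.1)/r<1/3$.

Applying this with $r=a$ and $r=b$ gives
$$
\begin{aligned}
D^y_{st}&:=V_s-V_t-\langle p_t,y_s-y_t\rangle\\
&=2\int\lambda\sin^2(\omega a)\sin^2(\omega b)\,dM\ \ge\ \zeta_1\varrho_{st}^2 .
\end{aligned}\tag{9}
$$
The function $\tau\mapsto\int_1^2\cos^2(\omega\tau)\,d\omega$ is continuous and positive on $[0,\infty)$, and it tends to $1/2$. Hence
$$\|p_t\|\ge\zeta_2\quad\text{for all }t.\tag{10}$$

We next determine how $V_t$ changes. Write $V_t=V(\tau_t)$, where $V(\tau)=\frac12\int\lambda\cos^2(\omega\tau)\,dM$. Let $Y$ be the sum of two independent uniform variables on $[-h/2,h/2]$, so that $\lambda(\omega)/\omega^2=\mathbb E\cos(\omega Y)$. With $X=2\tau+Y$, the Fourier transform of the Gaussian gives
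$$V(\tau)=\text{const}+\tfrac14\mathbb E\big[G(X)-\nu G(\nu X)\big],$$
$$V'(\tau)=\tfrac12\mathbb E\big[X\big(\nu^3G(\nu X)-G(X)\big)\big].$$

Require $\nu^3<G(7)$. For $h/2\le\tau\le3$ we have $0<X\le7$ almost surely, so $V'(\tau)<0$. For $\tau\ge1$ we have $X\ge\tau$. Since $x^{5/2}G(x)\le1$ for $x\ge0$, this gives $V'(\tau)\le\frac12\sqrt\nu\,\tau^{-3/2}$.

Integrating over $[th-h/2,\,th+h/2]$ yields, for $t\ge1$,
$$
\begin{aligned}
V_t-V_{t-1}&<0&&\text{if }th\le2,\\
V_t-V_{t-1}&\le\sqrt\nu\,h\,(th)^{-3/2}&&\text{if }th>2.
\end{aligned}\tag{11}
$$

**Step 2: the rotor.** Identify $\mathbb C$ with $\mathbb R^2$. Let
$$A(\tau)=1-(1+\tau^3)^{-1/6},\qquad\psi(\tau)=A(\tau)e^{\mathrm i\tau}\qquad(\tau\ge0).$$
The function $A$ increases from $0$ to $1$, and $A'(\tau)\ge\tau^{-3/2}/5$ for $\tau\ge1$. The functions $A,A',A''$ are smooth and bounded, and they vanish at $0$. Therefore
$$|\psi(\tau)|+|\psi'(\tau)|+|\psi''(\tau)|\le K\min\{1,\tau\}.$$

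Set $z_{-1}=0$ and, for $t\ge0$,
$$u_t=\eta h\,\psi(th),\qquad z_t=z_{t-1}+u_t,$$
$$q_t=\frac{u_t-u_{t+1}}{h^2},\qquad W_t=-\frac{\langle u_t,u_{t+1}\rangle}{2h^2}.$$
Note that $u_0=0$. The partial sums of $he^{\mathrm ijh}$ are bounded by $h/\sin(h/2)\le\pi$. Summation by parts and the monotonicity of $A$ give $|z_t|\le2\pi\eta$. We also have $|q_t|\le K\eta$ and $|W_t|\le\eta^2$.

For $j\ge1$, the bounds on $\psi$ and $\psi''$ give
$$|u_j|,\ |q_j-q_{j-1}|\le K\eta h\min\{1,jh\},\tag{12}$$
and direct substitution gives
$$W_j-W_{j-1}=\Big\langle\frac{q_{j-1}+q_j}{2},u_j\Big\rangle.\tag{13}$$

Put $D^z_{st}=W_s-W_t-\langle q_t,z_s-z_t\rangle$. We claim that
$$|z_s-z_t|,\ |q_s-q_t|\le K\eta\varrho_{st},\qquad|D^z_{st}|\le K\eta^2\varrho_{st}^2.\tag{14}$$
If $b>1$, then $a>1$ and $\varrho_{st}=1$, so the uniform bounds suffice.

If $b\le1$, let $J=\{j:\min(s,t)<j\le\max(s,t)\}$. Then
$$\sum_{j\in J}h\min\{1,jh\}\le2b\min\{1,2a\}\le4\varrho_{st}.$$
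By (12), both $\sum_J|u_j|$ and $\sum_J|q_j-q_{j-1}|$ are at most $K\eta\varrho_{st}$. By (13),
$$|D^z_{st}|=\Big|\sum_{j\in J}\Big\langle\frac{q_{j-1}+q_j}2-q_t,\ u_j\Big\rangle\Big|\le K\eta^2\varrho_{st}^2.$$
This proves (14).

Finally, for $t\ge1$,
$$W_{t-1}-W_t=\frac{\eta^2\cos h}{2}\,A(th)\big[A((t+1)h)-A((t-1)h)\big]>0 .$$
If $th>2$, then $[(t-1)h,(t+1)h]\subset[1,2th]$, and the lower bound on $A'$ gives
$$W_{t-1}-W_t\ge\zeta_3\eta^2h\,(th)^{-3/2}.\tag{15}$$

**Step 3: a strictly descending frictionless run.** Fix $\eta$ so that the last bound in (14) is at most $\zeta_1\varrho_{st}^2/2$. Then fix $\nu$ so that $\nu^3<G(7)$ and $\sqrt\nu<\zeta_3\eta^2$. Both are now absolute constants. In $L^2(M)\oplus\mathbb R^2$, let
$$x_t=(y_t,z_t),\qquad g^\circ_t=(p_t,q_t),\qquad f_t=V_t+W_t,\qquad v_t=x_t-x_{t-1}.$$
Then $v_0=0$ and $v_{t+1}=v_t-h^2g^\circ_t$. By (11), (15) and the decrease of $W_t$, the sequence $f_t$ is strictly decreasing.

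By (8), (9) and (14), there is an absolute constant $K_1$ such that $\|g^\circ_0\|\le K_1$ and
$$\|x_s-x_t\|,\ \|g^\circ_s-g^\circ_t\|\le K_1\varrho_{st},\qquad D^y_{st}+D^z_{st}\ge\tfrac12\zeta_1\varrho_{st}^2.\tag{16}$$

**Step 4: cancelling the friction.** Suppose that $|1-\beta_t|\le\theta_1h^2$ for $t\le T$, where
$$\theta_1=\min\Big\{\frac14,\ \frac{\zeta_1}{8K_1^2},\ \frac{\zeta_2}{2K_1}\Big\}.$$
Define $g_t=g^\circ_t-(1-\beta_t)v_t/h^2$. The same points now satisfy
$$v_{t+1}=\beta_tv_t-h^2g_t.\tag{17}$$

For $t\ge1$ and $s\ne t$ we have $a\ge th/2$ and $b\ge h/2$. Hence
$$\varrho_{st}\ge\tfrac h4\min\{1,th\}=\tfrac12\varrho_{t,t-1}.$$
It follows that $\|g_t-g_t^\circ\|\le\theta_1\|v_t\|\le2\theta_1K_1\varrho_{st}$. This also holds for $t=0$, because $v_0=0$.

By (16), the triples $(x_t,g_t,f_t)$ with $t\le T$ therefore satisfy
$$D_{st}\ge\tfrac14\zeta_1\varrho_{st}^2,\qquad\|g_s-g_t\|\le2K_1\varrho_{st},\qquad\|x_s-x_t\|\le K_1\varrho_{st}.$$
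So (4) holds with the absolute constants
$$L_0=\max\{4,\ 16K_1^2/\zeta_1\},\qquad\mu_0=\min\{1,\ \zeta_1/(8K_1^2)\}.$$
Moreover, (10) gives $\|g_t\|\ge\zeta_2-\theta_1K_1\ge\zeta_2/2$, while $\|g_0\|\le K_1$.

**Step 5: interpolation and scaling.** Translate $x_0$ to the origin. By (17), all $x_t$ and $g_t$ with $t\le T$ lie in the span of $v_1,\dots,v_{T+1}$. Embed this span isometrically in $\mathbb R^d$. Lemma 1 gives an interpolating function $F_0\in\mathcal F_{\mu_0,L_0}(\mathbb R^d)$.

Take
$$h^2=\frac{\alpha L}{L_0}\le1,\qquad F=\frac L{L_0}F_0,\qquad\kappa_0=\frac{L_0}{\mu_0},\qquad\theta=\frac{\theta_1}{L_0}.$$
Then $\alpha\nabla F=h^2\nabla F_0$, so (17) is the recursion (2), and (5) holds. The ratio $\|\nabla F(x_t)\|^2/\|\nabla F(0)\|^2$ is at least $\zeta_2^2/(4K_1^2)$. The standard inequalities
$$\frac{\|\nabla F\|^2}{2L}\le\Delta\le\frac{\kappa_0\|\nabla F\|^2}{2L}$$
now give (6) with $\sigma=\min\{1/4,\ \zeta_2^2/(4K_1^2\kappa_0)\}$.

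**Step 6: the swarm.** Suppose all workers have followed $x_0,\dots,x_t$. By (5), $w^p_{i,t}=w^g_t=x_t$. Both pulls in (3) vanish, so every worker moves to $x_{t+1}$. Induction completes the proof. This step applies to every loss on which (5) holds. ∎

## Appendix B: Proof of Theorem 2

Let $\gamma_t=1-\beta_t$, and let $e$ be a unit vector. In all three parts, $\gamma_t$ is nondecreasing.

**Case 1: $\alpha L>4$.** Take $F(w)=\frac L2\|w-e\|^2$. For one worker, write $y_t=w_{i,t}-e$, and let $y^p,y^g$ be the two best models shifted in the same way. Then $\|y_0\|=1$ and $\|y_1\|=\alpha L-1>3$. For $t\ge1$,
$$y_{t+1}=-(\alpha L+c_1+c_2-1-\beta_t)y_t-\beta_ty_{t-1}+c_1y^p+c_2y^g .$$
If $\|y_{t-1}\|$, $\|y^p\|$ and $\|y^g\|$ are at most $\|y_t\|$, then
$$\|y_{t+1}\|\ge(\alpha L-1-2\beta_t)\|y_t\|\ge(\alpha L-3)\|y_t\|>\|y_t\|.\tag{18}$$
By induction, no worker ever improves on the initial model. Thus $\Delta(w^g_T)=\Delta(0)$.

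**Case 2: $\alpha L\le4$ and $\gamma_T\le\theta\alpha L$.** Theorem 1 applies. Its loss lies in $\mathcal F_{\mu,L}(\mathbb R^d)$ because $\kappa\ge\kappa_0$.

**Case 3: $\alpha L\le4$ and $\gamma_T>\theta\alpha L$.** Take $F(w)=\frac\mu2\|w-e\|^2$. The iterates (2) have the form $x_t=(1-r_t)e$, where
$$r_0=1,\quad n_0=0,\qquad n_{t+1}=\beta_tn_t+\alpha\mu r_t,\qquad r_{t+1}=r_t-n_{t+1}.$$
Suppose $r_0,\dots,r_{t-1}\in(0,1]$ for some $t\le T$. Then $n_1,\dots,n_t>0$. Unrolling the recursion and using that $\beta_j$ is nonincreasing gives
$$1-r_t\le\alpha\mu\sum_{s=1}^{T}\sum_{\ell=s}^{T}\prod_{j=s}^{\ell-1}\beta_j\le\alpha\mu\sum_{s=1}^T\frac1{\gamma_s}.\tag{19}$$

For constant inertia, the right side is at most $T/(\theta\kappa)$. In part (b), $\gamma_s$ is concave and nonnegative, so $\gamma_s\ge(s/T)\gamma_T$. The right side is then at most $T(1+\ln T)/(\theta\kappa)$.

In both parts it is at most $1/2$. By induction, $1=r_0>r_1>\dots>r_T\ge1/2$. Hence (5) holds, and Step 6 of Appendix A gives $\Delta(w^g_T)\ge\Delta(0)/4$. This proves (a) and (b).

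For (c), write $\gamma=1-\beta$. The assumption on $\alpha$ gives $\gamma^2>\theta^2\alpha^2L^2\ge4\alpha\mu$. Put $\chi=2\alpha\mu/\gamma$. Then $\chi\le\gamma/2\le1/2$ and $\chi\le2/(\theta\kappa)$.

We claim that $0<n_{t+1}\le\chi r_t$ for all $t$. This holds for $t=0$, since $n_1=\gamma\chi/2$. If it holds at $t-1$, then $r_t\ge(1-\chi)r_{t-1}>0$ and $n_t\le\chi r_t/(1-\chi)$. Since $\beta\le(1-\gamma/2)^2\le(1-\chi)(1-\gamma/2)$,
$$0<n_{t+1}\le\Big(\frac{\beta}{1-\chi}+\frac\gamma2\Big)\chi r_t\le\chi r_t .$$
This proves the claim. So (5) holds, the swarm follows $x_t$, and
$$\frac{\Delta(w^g_T)}{\Delta(0)}\ge(1-\chi)^{2T}\ge e^{-4\chi T}\ge e^{-8T/(\theta\kappa)}.\qquad∎$$

## Appendix C: Proof of Theorem 3

Let $R\ge1$. Dividing positions, velocities and gradients by $R$, and scores by $R^2$, turns a $B$-perturbed run for $F_R$ into a $\xi$-perturbed run for $F$, where $\xi=B/R$. Relative gaps are unchanged. It suffices to treat small $\xi$.

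First suppose that $F$ satisfies (5). Let
$$E_t=\max_{i,\ s\le t}\big(\|w_{i,s}-x_s\|+\|v_{i,s}-(x_s-x_{s-1})\|\big),$$
so that $E_0\le2\xi$. By (5) and continuity, there is $\xi_0>0$, independent of $U$, with the following property. Whenever $t\le T$ and $E_t,\xi\le\xi_0$, every score from round $t$ is below every earlier score.

In that event $w^p_{i,t}=w_{i,t}$, and $w^g_t$ is the current model of some worker. The two pulls have total norm at most $2\delta_{c_2}E_t$. The next velocity error is therefore at most
$$(|\beta_t|+2\delta_{c_2}+\alpha L)E_t+\alpha\xi .$$
Hence $E_{t+1}\le C(E_t+\xi)$ for some $C\ge1$ independent of $U$ and $\xi$. For small $\xi$, induction gives $E_T\le2(2C)^T\xi\le\xi_0$. So $w^g_T\to x_T$ uniformly over all runs as $\xi\to0$, and the claim follows from $\Delta(x_T)>0$.

The only remaining instance is that of Case 1 in Appendix B. There, $\|y_0\|\in[1-\xi,1+\xi]$, and for small $\xi$,
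$$\|y_1\|\ge3(1-\xi)-(1+2\delta_{c_2}+\alpha)\xi\ge2 .$$
For small $\xi$, every model with $\|y\|\ge2$ scores worse than every initial model. Inequality (18) becomes $\|y_{t+1}\|\ge(\alpha L-3)\|y_t\|-\alpha\xi$. This is at least $\|y_t\|$ when $\|y_t\|\ge2$ and $\alpha\xi\le2(\alpha L-4)$.

By induction, all best models remain initial models. The relative gap is at least $(1-\xi)^2$, which exceeds $\sigma/2$ for small $\xi$. ∎

## Appendix D: Proof of Theorem 4

**Part (a).** Put
$$n=k+2,\qquad r=1-\frac{8n}{\kappa}\in[\tfrac12,1),\qquad\Lambda=4\mu n .$$
Index the standard basis of $\mathbb R^n$ modulo $n$, and define
$$x_t=\sum_{\ell=0}^{n-1}r^{t+\ell}e_{t+\ell},\qquad g_t=\Lambda r^te_t,\qquad f_t=\frac\Lambda2r^{2t}.$$

Fix $s,t\ge0$, and let $j\in\{0,\dots,n-1\}$ satisfy $s+j\equiv t\pmod n$. Then $\langle g_t,x_s\rangle=\Lambda r^{s+t+j}$. It follows that $D_{st}=\Lambda Q/2$, where
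$$Q=(r^s-r^t)^2+2r^{s+t}(1-r^j).$$
The gradients satisfy
$$\|g_s-g_t\|^2=\Lambda^2\big[(r^s-r^t)^2+2r^{s+t}\mathbf 1_{j\ne0}\big]\le\frac{\Lambda^2Q}{1-r}.$$

Write $x_t=r^t\bar x_t$. The vectors $\bar x_t$ all have the same squared norm, which is at most $n$. The vectors $\bar x_s$ and $\bar x_t$ differ by at most $1-r^j$ in $n-j$ coordinates, and by at most $1-r^n$ in the other $j$. Concavity of $j\mapsto1-r^j$ gives $j(1-r^n)\le n(1-r^j)$. Thus $\|\bar x_s-\bar x_t\|^2\le2n(1-r^j)$, and
$$\|x_s-x_t\|^2=\|\bar x_0\|^2(r^s-r^t)^2+r^{s+t}\|\bar x_s-\bar x_t\|^2\le nQ .$$

Since $L(1-r)=2\Lambda$ and $\mu n=\Lambda/4$,
$$\frac{\|g_s-g_t\|^2}{2L}+\mu\|x_s-x_t\|^2\le\frac{\Lambda Q}4+\frac{\Lambda Q}4=D_{st}.$$
Letting either index tend to infinity shows that (4) remains true after adding the triple $(0,0,0)$. Lemma 1 gives $F\in\mathcal F_{\mu,L}(\mathbb R^n)$ that interpolates this triple and those with $t\le T$. In particular, $\min F=0$.

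Start (7) at $w_0=x_0$, and suppose $w_s=x_s$ for all $s\le t$, where $t<T$. Each step $x_{s+1}-x_s=-(1-r^n)r^se_s$ is parallel to $g_s$. Hence
$$x_{t+1}\in x_t+\mathcal S_t,\qquad\mathcal S_t\subset\operatorname{span}\{e_{t-k},\dots,e_t\}.$$
Because $n=k+2$, the gradient $g_{t+1}$ is orthogonal to this span. So $x_{t+1}$ is the unique minimizer in (7). By induction, $\Delta(w_t)=f_t=r^{2t}\Delta(w_0)$.

**Part (b).** We use the classical orthogonal-gradient argument [16]. Fix $t$, let $w^*$ be the minimizer of $F$, and put $g_j=\nabla F(w_{t+j})$ and $\Delta_j=\Delta(w_{t+j})$.

For $1\le j\le k$, the space $\mathcal S_{t+j-1}$ contains $g_0,\dots,g_{j-1}$ and $w_{t+j}-w_t$. By optimality, $g_j$ is orthogonal to all of them. Convexity then gives
$$\Delta_k\le\Delta_j\le\langle g_j,w_t-w^*\rangle\quad\text{for }0\le j<k.$$
A gradient step of size $1/L$ is feasible in (7), so $\|g_j\|^2\le2L(\Delta_j-\Delta_{j+1})$.

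Sum over $j<k$, and use orthogonality and $\|w_t-w^*\|^2\le2\Delta_0/\mu$. This yields
$$k^2\Delta_k^2\le\|w_t-w^*\|^2\sum_{j<k}\|g_j\|^2\le4\kappa\Delta_0(\Delta_0-\Delta_k).$$
If $\Delta_k>\Delta_0/2$, this gives $\Delta_0-\Delta_k\ge k^2\Delta_0/(16\kappa)$. Otherwise the claim holds because $k^2\le\kappa$. ∎

## References

[1] X. Fan, Y. Wang, Y. Huo, and Z. Tian, "CB-DSL: Communication-efficient and Byzantine-robust distributed swarm learning on non-i.i.d. data," arXiv:2208.05578, 2022.

[2] J. Kennedy and R. Eberhart, "Particle swarm optimization," in *Proc. IEEE Int. Conf. Neural Networks*, 1995.

[3] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[4] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[5] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, 1964.

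[6] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[7] "Multi-worker selection based distributed swarm learning for edge IoT with non-i.i.d. data," arXiv:2509.18367, 2025.

[8] Z. Yao, D. Yang, Y. Wang, S. Zhang, Y. Li, Z. Tian, and Z. Cai, "Consensus-based decentralized distributed swarm learning with heterogeneous big data," arXiv:2609.12143, 2026.

[9] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[10] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[11] K. Liu, Q. Wu, Z. Sun, M. Chen, S. Li, and B. Qu, "Sharp initialization guarantees for the heavy-ball method," arXiv:2610.10369, 2026.

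[12] B. O'Donoghue and E. Candès, "Adaptive restart for accelerated gradient schemes," *Found. Comput. Math.*, vol. 15, 2015.

[13] A. Miele and J. W. Cantrell, "Study on a memory gradient method for the minimization of functions," *J. Optim. Theory Appl.*, vol. 3, 1969.

[14] E. E. Cragg and A. V. Levy, "Study on a supermemory gradient method for the minimization of functions," *J. Optim. Theory Appl.*, vol. 4, 1969.

[15] Y. Drori and A. B. Taylor, "Efficient first-order methods for convex minimization: a constructive approach," *Math. Program.*, vol. 184, 2020.

[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] G. Narkiss and M. Zibulevsky, "Sequential subspace optimization method for large-scale unconstrained problems," Technion, Tech. Rep., 2005.

[18] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

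[19] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, "Global convergence of the heavy-ball method for convex optimization," in *Proc. European Control Conf.*, 2015.
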